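# On the Power of Feasibility Restoration for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for packing and covering linear programs (LPs) need not output feasible solutions. GD-Net, the small GNN of Li et al., is therefore followed by a restoration step, which sweeps through the constraints and rescales the violated ones. In this work, we determine how much this step can do on its own.

If a prediction has normalized Kullback–Leibler error $\delta$, one sweep returns a solution of value $q\cdot\mathrm{OPT}$ with $q-1-\ln q\le\delta$. No one-pass repair rule has a better guarantee, for any $\delta$. Alternating sweeps with an entrywise map gives a width-one network, Sweep-Net, that reaches gap $\epsilon$ in $O(1+\delta/\epsilon^2)$ sweeps. With no prediction it needs $O(\log(\rho/\epsilon)/\epsilon^2)$ sweeps, where $\rho$ is the largest coefficient sum of a constraint, however large the LP is. We prove matching lower bounds (for the second, when $\rho\ge\mathrm{poly}(1/\epsilon)$). They hold for all repair algorithms, including randomized ones with unlimited memory and computation.

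## 1 Introduction

A growing body of theory explains why GNNs can solve LPs. Large networks can represent the solution mapping [2] and simulate interior-point methods [3]. For packing and covering LPs, Li et al. [1] showed that much smaller networks suffice. Their GD-Net unrolls the algorithm of Awerbuch and Khandekar [5], and reaches gap $\epsilon$ with constant width and depth $\tilde O(\log^4(mnA_{\max})/\epsilon^5)$. They also observe that depth must grow with the size of the LP, by the lower bound of Kuhn et al. [6].

The system evaluated in [1] has one more component. The output of the network passes through a *feasibility restoration*, which visits the constraints in turn and divides the variables of each violated constraint by its left-hand side. The reported gaps are measured after this step, but the theory does not cover it. The upper bounds do not use it, and the lower bound does not apply to it, because it is sequential. This leads to our question:

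*How much of the LP does the restoration step solve by itself, and could a learned replacement do better?*

### 1.1 Our contribution

**Packing and covering LPs.** We use the normal form of [1]:
$$\max\{|x| : Ax\le \mathbf 1,\ x\ge0\},\qquad \min\{|y| : A^Ty\ge \mathbf 1,\ y\ge0\}.$$
Here $|v|$ is the sum of the entries of $v$. The matrix $A\in\mathbb R^{n\times m}$ has no zero row or column, and each entry is $0$ or at least $1$. The *gap* of a feasible $v$ is $\big||v|-\mathrm{OPT}\big|/\mathrm{OPT}$.

Let $\rho$ be the largest coefficient sum of a constraint of the LP being solved. For example, $\rho=2$ for vertex cover and independent set on every graph.

An LP is *flat* if, within each constraint, all nonzero coefficients are equal. The independent set, edge cover and set cover relaxations in [1] are flat. On flat LPs we analyze exactly the restoration of [1]. On other LPs we use a weighted version, defined in Section 2.

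**Prediction error.** For $z\ge0$ and $v>0$, with $0\ln 0=0$, let
$$D(z,v)=\sum_j\Big(z_j\ln\frac{z_j}{v_j}-z_j+v_j\Big),\qquad \mathrm{err}(v)=\min_{z\text{ optimal}}\frac{D(z,v)}{\mathrm{OPT}}.$$

**Our results.** We compare the sweep with all *repair algorithms*. These scan the constraints and fix each violated one by an arbitrary monotone change (Section 5). Each row below holds for both packing and covering.

| Setting | Achieved by sweeps | Limit for all repair algorithms |
|---|---|---|
| One pass, error $\delta$ | value $q\cdot\mathrm{OPT}$, with $q-1-\ln q\le\delta$ | exactly the same |
| Gap $\epsilon$, error $\delta$ | $O(1+\delta/\epsilon^2)$ passes | $\Omega(1+\delta/\epsilon^2)$ |
| Gap $\epsilon$, no prediction | $O(\log(\rho/\epsilon)/\epsilon^2)$ passes | $\Omega(\log\rho/\epsilon^2)$, if $\rho\ge\mathrm{poly}(1/\epsilon)$ |

The upper bounds are Theorems 1–3, and the lower bounds are Theorems 4 and 5. So the restoration step, repeated, is a complete LP solver. Learning a different repair rule saves at most a constant factor in the worst case, whereas learning a better prediction reduces the number of passes in proportion to its error.

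### 1.2 Related works

**Packing and covering solvers.** Constant-depth GNNs have average-case guarantees on structured LPs [4]. Our bounds hold in the worst case.

Diakonikolas and Kornowski [7] recently gave a solver using $O(\log^2(mn/\epsilon)/\epsilon)$ matrix-vector products, and a deterministic lower bound of $\Omega(\log(1/\epsilon)/\epsilon)$ products. Sequential solvers take $O(\mathrm{nnz}(A)\log(mn)/\epsilon^2)$ time [8], or $\tilde O(\mathrm{nnz}(A)/\epsilon)$ time with randomization [9]. A flat sweep takes $O(\mathrm{nnz}(A))$ time. For fixed $\epsilon$, we therefore replace logarithms of the instance size by $\log\rho$. For small $\epsilon$ the accelerated solvers are faster, and Theorem 5 shows that no repair algorithm can be accelerated in this way. For the special case of bipartite matching, a size-independent bound of $O(1/\epsilon^2)$ passes was known from auctions [10].

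The closest lower bound is that of Klein and Young [11]. It has the same logarithmic and $1/\epsilon^2$ factors, but applies to Dantzig–Wolfe methods, which output a convex combination of oracle answers. We place no such restriction on the output, and one pass may reveal any number of constraints.

**Online covering.** A single repair pass is an online algorithm. Logarithmic competitive ratios are classical [16], and predictions were studied in [17]. Kullback–Leibler potentials and projections appear in [18, 19]. To our knowledge, neither the exact one-pass trade-off nor the multi-pass complexity was known.

**Techniques we borrow.** Lemma 1 is Bregman's projection inequality [12]. Alternating objective steps with feasibility steps is a standard scheme; see [13]. The decreasing step sizes and moving comparison point in Lemma 2 are due to Zamani and Glineur [14], with a Bregman version in [15]. Theorem 4 uses a triangular instance in the style of [20]. Theorem 5 hides its stages behind slowly weakening right-hand sides, following Nemirovski [21].

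## 2 Feasibility restoration for packing and covering LPs

Write a constraint as $\langle a,v\rangle\le1$ for packing and $\langle a,v\rangle\ge1$ for covering. Let $\mathcal F$ be the convex set of feasible vectors with entries at most $1$. It contains every optimal solution. We write $v(S)=\sum_{j\in S}v_j$ and assume exact arithmetic.

**The sweep.** Given $v>0$, the vector $R(v)$ is computed as follows.

1. Replace each $v_j$ by $\min(v_j,1)$.
2. Scan the constraints in their given order. If the constraint $a$ is violated, replace each $v_j$ by $v_je^{\lambda a_j}$, where the *multiplier* $\lambda$ makes the constraint tight.

For a flat constraint, step 2 divides the variables in its support by $\langle a,v\rangle$, as in [1]. For other constraints the exponents are needed. Take the single constraint $x_1+Wx_2\le1$ and the prediction $(1,\delta)$, which has error $\delta$. Plain division leaves value $(1+\delta)/(1+W\delta)$, which tends to $0$ as $W$ grows.

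**Lemma 1.** *$R(v)$ is positive and lies in $\mathcal F$. Moreover, $D(z,R(v))\le D(z,v)$ for every $z\in\mathcal F$.*

**Theorem 1.** *If $\mathrm{err}(v)\le\delta$, then $q=|R(v)|/\mathrm{OPT}$ satisfies $q-1-\ln q\le\delta$. In particular, the gap is at most $\sqrt{2\delta}$ for packing and at most $\sqrt{2\delta}+\delta$ for covering.*

Both are proved in Appendix A. Theorem 1 suggests $D$ as a training loss, since it controls the gap after restoration with no dependence on $m$, $n$ or $A_{\max}$.

**Connection to GNN.** No fixed number $k$ of message-passing rounds has a comparable guarantee. Kuhn et al. [6] construct arbitrarily large $n$-vertex graphs on which every $k$-round algorithm for fractional vertex cover has ratio $\alpha=\Omega(n^{c/k^2}/k)$, for a constant $c>0$.

Let $h$ be the optimum of such a graph, and predict $1/n$ at each vertex. This contributes at most $h\ln n$ to $D$. Add $\lceil h\ln n/\delta\rceil$ isolated edges, with the exact prediction $1/2$ at each endpoint. The error is now at most $\delta$. Yet the ratio after $k$ rounds is at least $\alpha/(2+\ln n/\delta)$, which is unbounded.

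## 3 Design of packing Sweep-Net

A packing sweep only lowers variables. We obtain a solver by raising all variables slightly between sweeps. For a depth $T\ge1$ and a parameter $\gamma>0$, let
$$\gamma_t=\gamma\,\frac{T+1-t}{T},\qquad t=1,\dots,T. \tag{1}$$

**Architecture of packing Sweep-Net.**

- Given $x^0>0$, set $x^1:=R(x^0)$.
- For $t=1,\dots,T-1$, set $x^{t+1}:=R\big((1+\gamma_t)x^t\big)$.
- Output $x^T$.

The network stores one number per variable and nothing per constraint. It accesses $A$ only through $R$. The order of the constraints is arbitrary and may change between layers.

**Theorem 2.** *Let $0<\epsilon\le1$, $\gamma=\epsilon/8$ and $T\ge32\,\mathrm{err}(x^0)/\epsilon^2$. Then $x^1,\dots,x^T$ are feasible, and $x^T$ has gap at most $\epsilon$. The constant vector $x^0=\mathbf 1/\rho$ has $\mathrm{err}(x^0)\le\ln\rho$.*

**Remark 1.** Suppose each constraint involves at most $r$ variables. Then the start $x_j^0=1/(r\max_iA_{ij})$ has error at most $\ln r$. So $O(1+\log r/\epsilon^2)$ sweeps suffice for arbitrary coefficients.

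The proofs are in Appendix B.

## 4 Design of covering Sweep-Net

For covering we shrink the variables between sweeps. There is one new difficulty: a constant starting vector may cost far more than $\mathrm{OPT}$. We therefore leave variables below a threshold $\tau$ unshrunk, and discard them at the end. Let
$$g_\tau(s)=\min\Big\{1,\frac{\mathrm{ReLU}(s-\tau)}{2\tau}\Big\}\quad(\tau>0),\qquad g_0\equiv1,\qquad \kappa_t=\gamma_t+3\gamma_t^2 .$$

**Architecture of covering Sweep-Net.**

- Given $y^0>0$, set $y^1:=R(y^0)$.
- For $t=1,\dots,T-1$, set $y^{t+1}:=R\big(y^t-\kappa_t\,g_\tau(y^t)\circ y^t\big)$.
- Output $y^{final}:=\mathrm{ReLU}(y^T-2\tau\mathbf 1)/(1-2\rho\tau)$.

The function $g_\tau$ and the product $\circ$ act entrywise.

**Theorem 3.** *Let $0<\epsilon\le1$ and $\gamma=\epsilon/80$.*

*(a) If $\tau=0$ and $T\ge320\,\mathrm{err}(y^0)/\epsilon^2$, then $y^{final}$ is feasible and has gap at most $\epsilon$.*

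*(b) If $\tau=\epsilon/(8\rho)$, $y^0=\tau\mathbf 1$ and $T\ge320\ln(1/\tau)/\epsilon^2$, then $y^{final}$ is feasible and has gap at most $2\epsilon$.*

*(c) In case (b), let $\Lambda_j$ be the sum of all multipliers used at constraint $j$, and let $K=\sum_{t<T}\kappa_t$. Then $\Lambda/((1+\epsilon)K)$ is feasible for the dual packing LP and has gap at most $2\epsilon$.*

The proof is in Appendix C.

**Remark 2.** Fractional vertex cover and fractional matching are thus solved by $O(\epsilon^{-2}\log(2/\epsilon))$ sweeps on every graph. Matching is the problem used in [1] to show that GNN depth must be $\Omega(\sqrt{\log n/\log\log n})$. The two facts are consistent, since a sweep is sequential and is not a bounded number of parallel rounds.

## 5 Optimality of the sweep

**Repair algorithms.** A *$T$-pass repair algorithm* is given the number of variables and a prediction. In each pass, it chooses any starting vector $v\ge0$, and the constraints are then scanned in their fixed order.

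- A constraint that $v$ satisfies is skipped without being shown.
- A violated constraint is shown to the algorithm. The algorithm must replace $v$ by a nonnegative vector satisfying it. Entries may only decrease for packing, and only increase for covering.

Monotonicity guarantees that each pass ends at a feasible vector. The output is the vector at the end of pass $T$.

The algorithm may be randomized, remember everything, and change variables outside the violated constraint. Any further post-processing that yields a feasible vector can be counted as one more pass. So the model contains Sweep-Net, and also every variant in which the rescaling is replaced by a learned monotone rule.

**Theorem 4.** *Let $\delta,\zeta>0$, and let $q_-<1<q_+$ be the solutions of $q-1-\ln q=\delta$. There is a distribution over flat packing LPs, with a prediction of error at most $\delta$, on which every one-pass repair algorithm has expected value at most $(q_-+\zeta)\mathrm{OPT}$. There is a corresponding distribution for covering on which the expected value is at least $(q_+-\zeta)\mathrm{OPT}$.*

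**Theorem 5.** *Let $T\ge1$ and $0<\epsilon\le1/24$. For each of packing and covering, there is a distribution over flat LPs on $N$ variables with the following properties.*

*(i) Every $T$-pass repair algorithm has gap greater than $\epsilon$ with probability at least $4/5$.*

*(ii) Every instance satisfies $\mathrm{err}(\mathbf 1/N)\le1512\,T\epsilon^2$ and $\rho\le(7T)^{12}\epsilon^{-6}e^{72T\epsilon^2}$.*

*Consequently, reaching gap $\epsilon$ with probability $1/2$ takes $\Omega(1+\delta/\epsilon^2)$ passes from a prediction of error $\delta$. Without a prediction, it takes $\Omega(\log\rho_0/\epsilon^2)$ passes on LPs with $\rho\le\rho_0$, whenever $\rho_0\ge\epsilon^{-120}$.*

The proofs are in Appendices D and E. We have not optimized the constants.

**Idea of Theorem 5.** Split the variables at random into three classes. Require mass $b$ on classes 1 and 2 together, and then mass $b$ on classes 2 and 3 together. A good solution favors class 2. When repairing the first constraint, however, the algorithm cannot tell class 2 from class 1. It puts mass $b/2$ on class 1 and ends with total mass $3b/2$.

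This is exactly enough to satisfy the two constraints of a fresh random split, each of which contains two thirds of the variables. The waste at one stage therefore hides all later stages, and each pass discovers only one stage.

## 6 Conclusion

The restoration step of GD-Net is an exactly optimal one-pass repair rule. When repeated, it solves packing and covering LPs in an optimal number of passes, up to a constant factor, in the ranges stated above. Three questions remain open:

1. Is $1/\epsilon^2$ necessary for constant $\rho$, which Theorem 5 does not cover?
2. Can a size-independent number of message-passing layers between sweeps reduce the number of sweeps?
3. Does training with the loss $D$ help in practice? We have not run experiments.

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The multipliers are negative for packing and positive for covering. Hence a constraint, once satisfied, stays satisfied for the rest of the sweep. Entries stay positive. An entry changed in step 2 belongs to a tight constraint with coefficient at least $1$, so it is at most $1$. Thus $R(v)\in\mathcal F$.

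Step 1 does not increase $D(z,\cdot)$, because $s-z_j\ln s$ is increasing for $s\ge1\ge z_j$.

Consider one update $v\to v'$ in step 2. We have $\langle a,v'\rangle=1$, and $\lambda(\langle a,z\rangle-1)\ge0$ since $z$ is feasible. Therefore
$$D(z,v)-D(z,v')=\lambda\langle a,z\rangle+|v|-|v'|\ \ge\ \lambda+|v|-|v'|=D(v',v)\ge0. \tag{2}$$
This proves the lemma. ∎

*Proof of Theorem 1.* Let $z$ be an optimal solution attaining $\mathrm{err}(v)$. By Lemma 1 and the log-sum inequality,
$$\delta\,\mathrm{OPT}\ge D(z,R(v))\ge|z|\ln\frac{|z|}{|R(v)|}-|z|+|R(v)|=(q-1-\ln q)\,\mathrm{OPT}.$$
For $q\le1$, we have $q-1-\ln q\ge(1-q)^2/2$, which gives the packing bound. For $q\ge1$ the function $q-1-\ln q$ is increasing. At $q=1+\sqrt{2\delta}+\delta\le e^{\sqrt{2\delta}}$ it is at least $\delta$, which gives the covering bound. ∎

## B Proof of Theorem 2

The following lemma serves both networks.

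**Lemma 2.** *Let $G\ge0$ be convex on $\mathcal F$. Let $c>0$ and $0<\epsilon\le1$, and take $\gamma=\epsilon/(16c)$ in (1). Suppose that positive vectors $v^1,\dots,v^{T+1}\in\mathcal F$ satisfy*
$$D(z,v^{t+1})\le D(z,v^t)+\gamma_t\big(G(z)-G(v^t)\big)+c\gamma_t^2G(z) \tag{3}$$
*for all $z\in\mathcal F$ and $t\le T$. Suppose also that some $z^0\in\mathcal F$ has $G(z^0)\le\mathrm{OPT}$ and $D(z^0,v^1)\le\delta\,\mathrm{OPT}$. If $T\ge64c\delta/\epsilon^2$, then $G(v^T)\le(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Let $S_t=\gamma_t+\dots+\gamma_T$. Define
$$z^t=\frac{S_{t+1}z^{t-1}+\gamma_tv^t}{S_t}\in\mathcal F\quad(t<T),\qquad \Psi_t=G(z^{t-1})+\frac{D(z^{t-1},v^t)}{S_t}\quad(t\le T).$$
Convexity of $D(\cdot,v^t)$ and of $G$ gives
$$\frac{D(z^t,v^t)}{S_{t+1}}\le\frac{D(z^{t-1},v^t)}{S_t},\qquad \frac{S_tG(z^t)-\gamma_tG(v^t)}{S_{t+1}}\le G(z^{t-1}).$$
For $t<T$ put $e_t=c\gamma_t^2/S_{t+1}$. Applying (3) with $z=z^t$ yields
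$$\Psi_{t+1}\le\frac{D(z^t,v^t)+S_tG(z^t)-\gamma_tG(v^t)}{S_{t+1}}+e_tG(z^t)\le\Psi_t+e_t\Psi_{t+1}.$$
Next, apply (3) at $t=T$ with $z=z^{T-1}$, and use $D\ge0$. This gives $G(v^T)\le(1+e_T)\Psi_T$, where $e_T=c\gamma_T$.

For $t<T$ and $k=T+1-t\ge2$, we have $e_t=\frac{c\gamma}{T}\cdot\frac{2k}{k-1}\le\frac{4c\gamma}T$. Also $e_T=c\gamma/T$. Hence $\sum_te_t\le4c\gamma=\epsilon/4$. Finally, $S_1\ge\gamma T/2$, so $\Psi_1\le(1+\epsilon/2)\mathrm{OPT}$. Altogether,
$$G(v^T)\le\frac{\Psi_1}{\prod_{t\le T}(1-e_t)}\le\frac{1+\epsilon/2}{1-\epsilon/4}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 2.* Feasibility follows from Lemma 1. For the analysis, run one extra layer to define $x^{T+1}$.

Let $G(x)=2\,\mathrm{OPT}-|x|$, so that $|z|\le\mathrm{OPT}\le G(z)$ on $\mathcal F$. By Lemma 1 and $\ln(1+s)\ge s-s^2/2$,
$$\begin{aligned}D(z,x^{t+1})&\le D(z,(1+\gamma_t)x^t)=D(z,x^t)+\gamma_t|x^t|-|z|\ln(1+\gamma_t)\\&\le D(z,x^t)+\gamma_t\big(G(z)-G(x^t)\big)+\tfrac12\gamma_t^2G(z).\end{aligned}$$
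This is (3) with $c=1/2$. Let $z^0$ attain $\mathrm{err}(x^0)$. Since $D(z^0,x^1)\le D(z^0,x^0)$, Lemma 2 gives $|x^T|\ge(1-\epsilon)\mathrm{OPT}$.

The vector $x^0=\mathbf 1/\rho$ is feasible, and every optimal $z$ satisfies $z\le\rho x^0$. Thus
$$D(z,x^0)\le|z|\ln\rho-|z|+|x^0|\le\mathrm{OPT}\ln\rho.$$
The start in Remark 1 is also feasible and satisfies $z\le rx^0$, so the same computation applies to it. ∎

## C Proof of Theorem 3

Write $g=g_\tau$, $f(s)=\int_0^sg$ and $G(y)=\sum_if(y_i)$. For $\tau=0$ we have $f(s)=s$. For $\tau>0$, the function $f$ equals $0$ on $[0,\tau]$, equals $(s-\tau)^2/(4\tau)$ on $[\tau,3\tau]$, and equals $s-2\tau$ afterwards. In both cases $f$ is convex, and
$$\mathrm{ReLU}(s-2\tau)\le f(s)\le s\,g(s)\le s,\qquad \tau g(s)^2\le f(s). \tag{4}$$

Again run one extra layer. Fix $t$ and $z\in\mathcal F$, and put $g_i=g(y^t_i)$. By Lemma 1 and the bound $-\ln(1-s)\le s+s^2$ on $[0,1/2]$,
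$$D(z,y^{t+1})-D(z,y^t)\le\kappa_t\sum_ig_i(z_i-y_i^t)+\kappa_t^2\sum_iz_ig_i^2 .$$
The first sum is at most $G(z)-G(y^t)$, by convexity. For the second, (4) gives
$$z_ig_i^2\le(f(z_i)+2\tau)g_i^2\le f(z_i)+2f(y_i^t).$$
Hence
$$D(z,y^{t+1})-D(z,y^t)\le(\kappa_t+\kappa_t^2)G(z)-(\kappa_t-2\kappa_t^2)G(y^t).$$
Since $\gamma_t\le1/80$, we have $\kappa_t^2\le\frac32\gamma_t^2$. It follows that $\kappa_t+\kappa_t^2\le\gamma_t+5\gamma_t^2$ and $\kappa_t-2\kappa_t^2\ge\gamma_t$. So (3) holds with $c=5$.

**(a)** Here $G(y)=|y|$ and $y^{final}=y^T$. Apply Lemma 2 with $z^0$ attaining $\mathrm{err}(y^0)$.

**(b)** Let $y^*$ be optimal, let $z^0=\max(y^*,\tau\mathbf 1)\in\mathcal F$, and put $L=\ln(1/\tau)$. A coordinate with $y_i^*\le\tau$ contributes nothing to $G(z^0)$ or to $D(z^0,y^0)$. Any other coordinate contributes at most $y_i^*$ and $y_i^*L$, respectively. So Lemma 2 applies with $\delta=L$, and $G(y^T)\le(1+\epsilon)\mathrm{OPT}$.

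For every $t\ge1$ and every constraint $a$,
$$\langle a,\mathrm{ReLU}(y^t-2\tau\mathbf 1)\rangle\ge1-2\rho\tau=1-\epsilon/4. \tag{5}$$
Thus $y^{final}$ is feasible. By (4), its value is at most $G(y^T)/(1-\epsilon/4)\le(1+2\epsilon)\mathrm{OPT}$.

**(c)** All entries remain in $[\tau,1]$. The lower bound holds because $sg(s)\le\frac32(s-\tau)$ for $s\ge\tau$. In particular, step 1 of the sweep never acts. Since $T\ge2$, we also have $K\ge\gamma T/2\ge2L/\epsilon$.

Following coordinate $i$ through the network gives
$$1\ge y_i^T\ge\tau\, e^{(A\Lambda)_i}\prod_{t<T}(1-\kappa_t).$$
Hence $(A\Lambda)_i\le L+(1+\kappa_1)K\le(1+\epsilon)K$, which proves feasibility.

By (2), an update with multiplier $\lambda$ adds mass at most $\lambda$. Since $|y^T|\ge|y^0|$, the sweeps add at least as much mass as the shrinking steps remove. Using (4) and (5),
$$|\Lambda|\ge\sum_{t<T}\kappa_t\sum_iy_i^tg(y_i^t)\ge\sum_{t<T}\kappa_tG(y^t)\ge K(1-\epsilon/4)\mathrm{OPT}.$$
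Finally, $(1-\epsilon/4)/(1+\epsilon)\ge1-2\epsilon$. ∎

## D Proof of Theorem 4

In this appendix and the next, constraints are written as $v(S)\le b$ or $v(S)\ge b$ with $0<b\le1$. Dividing by $b$ gives a flat constraint in normal form.

Let $q=q_-$ for packing and $q=q_+$ for covering, and put $\alpha=1/q$. Draw a uniformly random permutation $\pi$ of $[N]$. Set $S_k=\{\pi(1),\dots,\pi(k)\}$ and $b_k=(k/N)^\alpha$. The constraints, in the order $k=N,N-1,\dots,1$, are $v(S_k)\le b_k$ for packing and $v(S_k)\ge b_k$ for covering.

The vector $z$ with $z_{\pi(k)}=b_k-b_{k-1}$ makes every constraint tight. The constraint $k=N$ shows that $z$ is optimal and that $\mathrm{OPT}=1$. The number $Nz_{\pi(k)}$ is the average of $\alpha s^{\alpha-1}$ over $[(k-1)/N,k/N]$. So Jensen's inequality gives
$$D(z,\mathbf 1/N)\le\int_0^1\alpha s^{\alpha-1}\ln(\alpha s^{\alpha-1})\,ds=\ln\alpha-1+\frac1\alpha=\delta.$$

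Let $v^{(k)}$ be the algorithm's vector just after constraint $k$ is scanned. It satisfies that constraint, and it depends only on $S_N,\dots,S_k$ and the random bits. Given these, $\pi(k)$ is uniform in $S_k$.

For packing, it follows that $\mathbb E\,v^{(k)}_{\pi(k)}\le b_k/k$. This entry can only decrease later. So the expected final value is at most
$$\sum_{k=1}^N\frac{b_k}k=\frac1N\sum_{k=1}^N\Big(\frac kN\Big)^{\alpha-1},$$
which tends to $1/\alpha=q$ as $N\to\infty$. For covering, the same argument shows that the expected value is at least this sum. Taking $N$ large proves the theorem. ∎

## E Proof of Theorem 5

**Parameters.** Let $\sigma=-1$ for packing and $\sigma=+1$ for covering. Put
$$\xi=\frac{\epsilon}{8T},\qquad\omega=\frac{\xi^2}{5T^2}=\frac{\epsilon^2}{320T^4},\qquad V=(1+72\epsilon^2)^T,\qquad N=\Big\lceil\frac{100V}{\omega^2}\Big\rceil .$$
For $t=1,\dots,T$, choose an integer multiple $b_t$ of $\omega$ with
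$$\epsilon+3(T-t)\xi\ \le\ \sigma\big(b_t-\tfrac23\big)\ \le\ \epsilon+3(T-t)\xi+\xi .$$
This is possible because $\omega\le\xi$. It ensures that
$$\epsilon\le\sigma\big(b_t-\tfrac23\big)\le\tfrac32\epsilon,\qquad \sigma(b_t-b_s)\ge2\xi\quad\text{for }s>t. \tag{6}$$

**The instance.** Draw independent uniform labels $\ell_t(j)\in\{1,2,3\}$ for $t\le T$ and $j\le N$. Let
$$P_t=\{j:\ell_t(j)\ne3\},\qquad Q_t=\{j:\ell_t(j)\ne1\}.$$
The constraints come in blocks, in the order
$$B_0,\ B(P_1,b_1),\ B(Q_1,b_1),\ \dots,\ B(P_T,b_T),\ B(Q_T,b_T).$$

- *Packing.* $B_0$ consists of $|v|\le1$ and of $v_j\le\omega$ for all $j$. The block $B(S,b)$ is the single constraint $v(S)\le b$.
- *Covering.* $B_0$ is the constraint $|v|\ge1$. The block $B(S,b)$ consists of $v(S\setminus H)\ge b-\omega\,\#H$ for all $H\subseteq S$ with $\omega\,\#H<b$, in lexicographic order.

Write $\bar v=\min(v,\omega\mathbf 1)$. Since $\bar v(S)=\min_{H\subseteq S}\big(v(S\setminus H)+\omega\,\#H\big)$, a covering block holds exactly when $\bar v(S)\ge b$. All right-hand sides lie in $[\omega,1]$. Therefore
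$$\rho\le N/\omega\le101V/\omega^3\le(7T)^{12}\epsilon^{-6}e^{72T\epsilon^2}.$$

**Step 1: an optimal solution close to uniform.** Let $w(1)=w(3)=1-6\sigma\epsilon$ and $w(2)=1+12\sigma\epsilon$, and put $W_j=\prod_tw(\ell_t(j))>0$. The $W_j$ are independent, with mean $1$ and second moment $V$. For $S\in\{P_t,Q_t\}$, the mean of $W_j\mathbf 1[j\in S]$ is $\frac23+2\sigma\epsilon$.

Let $\mathcal E$ be the event that all of the following hold:

1. $|W|/N$ and the $2T$ numbers $W(P_t)/N$, $W(Q_t)/N$ are within $\epsilon/8$ of their means.
2. $W_j\le N\omega/2$ for all $j$.
3. $\frac1N\sum_j(W_j-1)^2\le20(V-1)$.

By the inequalities of Chebyshev and Markov, $\mathcal E$ fails with probability at most
$$\frac{64(2T+1)V}{N\epsilon^2}+\frac{4V}{N\omega^2}+\frac1{20}\le\frac{5V}{N\omega^2}+\frac1{20}\le\frac1{10}.$$

On $\mathcal E$, let $p=W/|W|$. Its entries are at most $\omega$, and each of $p(P_t)$, $p(Q_t)$ is within $\epsilon/2$ of $\frac23+2\sigma\epsilon$. By (6), $p$ is feasible. The block $B_0$ then shows that $p$ is optimal and that $\mathrm{OPT}=1$.

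Conditions 1 and 3 give
$$N\sum_jp_j^2\le1+\frac{20(V-1)}{(1-\epsilon/8)^2}\le1+21(V-1)\le V^{21}.$$
By Jensen's inequality,
$$D(p,\mathbf 1/N)\le\ln\Big(N\sum_jp_j^2\Big)\le21\ln V\le1512\,T\epsilon^2.$$
The distribution in the theorem is the one above, conditioned on $\mathcal E$. This proves (ii).

**Step 2: each pass discovers at most one stage.** We work with the unconditioned labels and fix the algorithm's random bits. Chebyshev's inequality gives the following fact.

> (∗) Let $u$ have entries in $[0,\omega]$ and $|u|\le2$. Let $S$ contain each index of its support independently with probability $\theta$. Then $|u(S)-\theta|u||\le\xi$, except with probability at most $\omega/(2\xi^2)=1/(10T^2)$.

Consider the *truncated run*, in which pass $t$ ends after the block $B(Q_t,b_t)$. If this run meets an unsatisfiable constraint, we stop it. That cannot happen on $\mathcal E$.

In pass $t$, let $u^t$ be the vector just after $B(P_t,b_t)$, and let $v^t$ be the final vector. Then $u^t$ depends only on $\ell_1,\dots,\ell_{t-1}$ and the set $P_t$. The vector $v^t$ depends only on $\ell_1,\dots,\ell_t$.

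*Covering.* We have $\bar u^t(P_t)\ge b_t$. Given $\ell_1,\dots,\ell_{t-1}$ and $P_t$, the set $P_t\setminus Q_t$ contains each element of $P_t$ independently with probability $1/2$. Apply (∗) to the restriction of $\bar u^t$ to $P_t$, scaled down to mass $b_t$. This gives $\bar u^t(P_t\setminus Q_t)\ge b_t/2-\xi$.

The set $P_t\setminus Q_t$ is the complement of $Q_t$. Since $v^t\ge u^t$ and $\bar v^t(Q_t)\ge b_t$, we obtain
$$|\bar v^t|\ge\tfrac32b_t-\xi. \tag{7}$$

Now let $s>t$ and $S\in\{P_s,Q_s\}$. The set $S$ is independent of $v^t$, and it contains each index independently with probability $2/3$. Apply (∗) to $\bar v^t$, scaled down to mass $\frac32b_t-\xi$. Together with (6), this gives
$$\bar v^t(S)\ge b_t-2\xi\ge b_s .$$
So $v^t$ satisfies every block that pass $t$ omitted.

*Packing.* After $B_0$, the current vector has entries at most $\omega$ and mass at most $1$, so (∗) applies to it directly. From $u^t(P_t)\le b_t$ we get $u^t(P_t\setminus Q_t)\le b_t/2+\xi$. Since $v^t\le u^t$ and $v^t(Q_t)\le b_t$,
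$$|v^t|\le\tfrac32b_t+\xi. \tag{8}$$
For $s>t$ and $S\in\{P_s,Q_s\}$, (∗) and (6) then give $v^t(S)\le b_t+2\xi\le b_s$. Again $v^t$ satisfies every omitted block.

**Step 3: conclusion.** We used (∗) a total of $\sum_t(1+2(T-t))=T^2$ times. So with probability at least $4/5$, the event $\mathcal E$ holds and none of these applications fails. Conditioning on $\mathcal E$ can only increase this probability.

In that case the omitted constraints would all have been skipped without being shown. By induction on $t$, the true run therefore equals the truncated run. By (6)–(8), its output has gap at least $\frac32\epsilon-\xi>\epsilon$. Averaging over the random bits proves (i).

For the bound with a prediction, take $T=\lfloor\delta/(1512\epsilon^2)\rfloor$ when this is positive. At least one pass is always needed.

For the bound without a prediction, take $T=\lfloor\ln\rho_0/(144\epsilon^2)\rfloor$. Then (ii) gives
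$$\rho\le(\ln\rho_0)^{12}\,\epsilon^{-30}\sqrt{\rho_0}.$$
Since $\rho_0\ge\epsilon^{-120}\ge24^{120}$, each of the first two factors is at most $\rho_0^{1/4}$. Hence $\rho\le\rho_0$. ∎
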